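\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\ep}{\epsilon}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\De}{\Delta}
\newcommand{\La}{\Lambda}
\newcommand{\wH}{\widetilde{H}}
\newcommand{\Jn}{\mathrm{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pd}{\noindent\hspace{2em}{\itshape Proof: }}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\begin{document}

\begin{frontmatter}

\title{Exact Lower Bound on Mean-Square-Error for Prescribed Singular Values and the Limits of the Perturbed Singular Values Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rank reduction can improve the linear minimum mean-square-error (MMSE) estimator in the model $\mathbf{y}=H\mathbf{x}+\sqrt{\ep}\mathbf{n}$ when $H$ is known inexactly. For white signal and noise, Piotrowski and Yamada computed the gain when only the singular values of $H$ are perturbed. They argued that a gain is likely to persist under generic perturbations if the trailing singular values are at most $\sqrt{\ep}$. In the same white, real model we determine how far an analysis by singular values can go. We first give an exact formula for the least mean-square-error (MSE) of an arbitrary linear estimator over all $H$ with prescribed singular values. This nonconvex problem splits into independent scalar minimizations. The formula yields the worst-case gain of the reduced-rank MMSE estimator, up to a term quadratic in the ratio of the perturbation to the spectral gap. If the trailing singular values of both the true and the assumed matrix are at most $\sqrt{\ep}$, the perturbed singular values model gives this worst case. The level $\sqrt{\ep}$ for the true matrix cannot be raised: at any higher level that model can predict a gain where a generic perturbation causes a loss. More generally, mixing singular vectors in groups of at most $p$ always suffices up to the level $\frac{2p}{p+1}\sqrt{\ep}$, and each of these levels is sharp.
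\end{abstract}

\begin{keyword}
robust linear estimation \sep reduced-rank estimation \sep singular values of products \sep multiplicative perturbation
\end{keyword}

\end{frontmatter}

\section{Introduction}
A linear estimator for the stochastic model $\mathbf{y}=H\mathbf{x}+\sqrt{\ep}\mathbf{n}$ is usually designed from an approximation $H+\De H$ of the array response matrix. The MMSE estimator obtained in this way is no longer optimal. A standard remedy is to discard its weakest modes, which gives the reduced-rank MMSE ($r$-MMSE) estimator \cite{Scharf1991,Hua2001}. Such estimators are easiest to analyze when $H$ and $H+\De H$ share their singular vectors, because the MSE is then a sum of scalar terms. This \emph{perturbed singular values model} has also been used in minimax estimation \cite{Eldar2004}.

Piotrowski and Yamada \cite{PY} studied ill-conditioned models with high signal-to-noise ratio, in which $r$ singular values are large and the others are at most $\sqrt{\ep}$. They computed the gain of $r$-MMSE over MMSE in the perturbed singular values model. For generic perturbations, their condition for a gain \cite[Th.1]{PY} involves the singular vectors of the unknown $H$, and they argued that it is likely to hold. This leaves two questions. What do the singular values alone guarantee? And for which singular values is the simplified model a safe guide?

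Both questions lead to the minimization of $\sum_l(z_l-1)^2$ over the singular values $z_l$ of a product of two matrices with prescribed singular values. The feasible vectors $(\log z_l)$ form a polytope described by Horn's recursive system of inequalities \cite{Klyachko2000,KT1999,Fulton2000}. The classical majorization theorems \cite{Horn1991,LiMathias1999} minimize $\sum_l g(\log z_l)$ over this polytope when $g$ is convex or concave, and diagonal factors are then optimal. Here $g(t)=(e^t-1)^2$ is concave for $e^t<1/2$ and convex for $e^t>1/2$, so they do not apply. The related problem in which only the determinant is prescribed is studied in \cite{BD2015,JS2025}, and for $2\times2$ matrices in \cite{Shachar2021}. We know of no earlier solution for prescribed singular values of both factors.

We solve this problem in every dimension and construct a minimizer (Theorem~\ref{main}). This gives the least MSE of any linear estimator over all $H$ with given singular values. For white signal and noise, it has the following consequences for rank reduction.
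\begin{enumerate}
\item Among perturbations that keep the leading singular vectors, the least gain of $r$-MMSE over MMSE is an explicit function of the trailing singular values and $\ep$. Other perturbations can lower the gain only by a term quadratic in the ratio of $\|\De H\|_2$ to the spectral gap (Theorem~\ref{generic}).
\item Under the assumptions of \cite{PY}, this least gain is the gain in the perturbed singular values model. We thus obtain a guarantee for generic perturbations that involves no singular vectors (Corollary~\ref{safe}).
\item The bound $\sqrt{\ep}$ on the trailing singular values of $H$ is the exact limit of that guarantee. It is the first of the sharp thresholds $\sqrt{\ep},\frac43\sqrt{\ep},\frac32\sqrt{\ep},\dots$, beyond which the worst perturbation may have to mix $2,3,4,\dots$ modes (Theorem~\ref{cascade}).
\end{enumerate}

Section~\ref{prelim} fixes the model and Section~\ref{defs} defines the extremal problems. Section~\ref{bound} gives the exact lower bound, which Section~\ref{gain} applies to rank reduction. Section~\ref{num} contains numerical examples and Section~\ref{concl} concludes. Proofs are in the appendices, and the standard facts they use are listed in \ref{kru}.

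\section{Preliminaries} \label{prelim}
\subsection{Stochastic Linear Model}
Let $\mathbf{y}=H\mathbf{x}+\sqrt{\ep}\mathbf{n}$, where $H\in\R^{n\times m}$, $n\geq m$ and $\ep>0$. The random vectors $\mathbf{x}$ and $\mathbf{n}$ are uncorrelated, with zero means and identity covariance matrices. The designer knows only $\wH=H+\De H$. We fix singular value decompositions
\begin{equation}
H=M\Ga N^t,\qquad \wH=U\Sigma V^t,
\end{equation}
with singular values $\ga_1\geq\dots\geq\ga_m\geq0$ and $\si_1\geq\dots\geq\si_m\geq0$.

Let $1\leq r<m$ and $k=m-r$. We write $U=(U_1,U_2)$, where $U_1$ has $r$ columns, and split $V$, $M$ and $N$ in the same way. The diagonal blocks of $\Ga$ are $\Ga_1\in\R^{r\times r}$ and $\Ga_2\in\R^{(n-r)\times k}$. The orthogonal group is $O(d)$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We put $t_\pm=\max\{\pm t,0\}$ and $\log_+t=(\log t)_+$.

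\subsection{Linear Estimation - MMSE and $r$-MMSE Estimators}
The MSE of the estimate $W\mathbf{y}$ of $\mathbf{x}$ is
\begin{equation} \label{mse}
\Jn(W)=\|WH-I_m\|_F^2+\ep\|W\|_F^2 .
\end{equation}
Let $u_i$ and $v_i$ be the columns of $U$ and $V$. The estimators designed from $\wH$ are
\begin{equation}
W_{MMSE}=\sum_{i=1}^mx_iv_iu_i^t,\qquad W_{r-MMSE}=\sum_{i=1}^rx_iv_iu_i^t,\qquad x_i=\frac{\si_i}{\si_i^2+\ep}.
\end{equation}
The function $\si\mapsto\si/(\si^2+\ep)$ increases on $[0,\sqrt{\ep}]$ from $0$ to its global maximum $1/(2\sqrt{\ep})$.

The \emph{gain} of rank reduction is $G=\Jn(W_{MMSE})-\Jn(W_{r-MMSE})$. Let $X_2\in\R^{k\times(n-r)}$ have $x_{r+1},\dots,x_m$ on its diagonal and zeros elsewhere. The first $r$ rows of $V^t(WH-I_m)$ are the same for both estimators, so
\begin{equation} \label{G}
G=\|X_2U_2^tH-V_2^t\|_F^2-k+\ep\sum_{i>r}x_i^2 .
\end{equation}
In the perturbed singular values model, $M=U$ and $N=V$. Then $G$ equals
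\begin{equation} \label{G0}
G_0=\sum_{i>r}\left[x_i^2(\ga_i^2+\ep)-2x_i\ga_i\right],
\end{equation}
which is the expression analyzed in \cite[Sec.4]{PY}.

\section{Linear Models with Prescribed Singular Values} \label{defs}
Both (\ref{mse}) and (\ref{G}) contain a product of two matrices. We regard the singular values of the factors as known and their relative orientation as unknown.

\begin{definition} \label{defL}
For lists $a_1\geq\dots\geq a_d\geq0$ and $b_1\geq\dots\geq b_d\geq0$, let
\begin{equation}
\La(a,b)=\min_{K,L\in O(d)}\|\diag(a)K\diag(b)L-I_d\|_F^2 .
\end{equation}
For an integer $p\geq1$, let $\La_p(a,b)$ be the least value of $\sum_h\La(a^{(h)},b^{(h)})$ over all partitions of $a$ and $b$ into sublists $a^{(h)}$ and $b^{(h)}$, where for each $h$ the two sublists have the same length, at most $p$.
\end{definition}

The order of the entries does not affect these quantities, and we sort lists whenever needed. All of them are continuous in $(a,b)$, and $\La_1\geq\La_2\geq\dots\geq\La_d=\La$. The value $\La_1$ comes from the best pairing of the $a_i$ with the $b_j$.

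\begin{proposition} \label{basic}
$\La(a,b)$ is the minimum over $K\in O(d)$ of $\sum_l(z_l-1)^2$, where the $z_l$ are the singular values of $\diag(a)K\diag(b)$. For $d=2$,
\begin{equation} \label{two}
\La(a,b)=1-2a_1a_2b_1b_2+\min_{S_-\leq S\leq S_+}(S-1)^2,
\end{equation}
where $S_-=a_1b_2+a_2b_1$ and $S_+=a_1b_1+a_2b_2$.
\end{proposition}
\pd See \ref{pd_basic}.

\begin{definition} \label{defG}
Let $\bar x$ and $\bar\ga$ be the lists $(x_i)_{i>r}$ and $(\ga_i)_{i>r}$, each extended by $n-m$ zeros. We set
\begin{equation} \label{Gstar}
G_*=\La(\bar x,\bar\ga)-(n-r)+\ep\sum_{i>r}x_i^2 .
\end{equation}
For $p\geq1$, we define $G_p$ by the same formula with $\La_p$ in place of $\La$.
\end{definition}

\begin{remark}
One has $G_0\geq G_1\geq G_2\geq\dots\geq G_*$. By (\ref{G}) and Proposition~\ref{basic}, $G_*$ is the least gain over the matrices
\begin{equation} \label{family}
H=U_1\Ga_1V_1^t+U_2K\Ga_2LV_2^t,\qquad K\in O(n-r),\ L\in O(k).
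\end{equation}
Indeed, the added zeros only append $n-m$ zero singular values to $X_2K\Ga_2$. For $n=m$, $G_p$ is the least gain when the trailing modes are mixed only within groups of at most $p$.
\end{remark}

\section{Exact Lower Bound on Mean-Square-Error} \label{bound}
\subsection{Evaluation of $\La$}
For $s,t>0$ we consider the difference of counting functions
\begin{equation} \label{nu}
\nu_s(t)=\#\{j: b_j\leq t\}-\#\{i: a_it\geq s\},
\end{equation}
a finite-dimensional form of Krein's spectral shift function. Its level sets are
\begin{equation} \label{E}
E_q(s)=\{t>0:\nu_s(t)\geq q\}=\bigcup_{i+j=d+2-q}[\,b_j,\ s/a_i),\qquad q=1,\dots,d.
\end{equation}
Here $s/0=\infty$, and the intervals are taken in $(0,\infty)$ and may be empty. The second equality holds because $t\in[b_j,s/a_i)$ exactly when the first count in (\ref{nu}) is at least $d+1-j$ and the second is at most $i-1$.

Let $\mu$ be the measure $dt/t$, and let $\ell_q(s)=\mu(E_q(s))$ be the logarithmic length of $E_q(s)$. Put $\lambda(s)=\log\frac{s}{1-s}$. For $1/2\leq\theta\leq1$ we define
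\begin{align}
\Phi(\theta)&=\int_{1/2}^\theta(4s-2)\lambda(s)\,ds=2\theta-1-2\theta(1-\theta)\lambda(\theta), \label{Phi}\\
f_q(\theta)&=\Phi(\theta)+\int_\theta^1(4s-2)\ell_q(s)\,ds, \label{fq}
\end{align}
with $\Phi(1)=f_q(1)=1$. Finally, with $\pi_i=a_ib_{d+1-i}$, let
\begin{equation} \label{F}
F(a,b)=\sum_{i=1}^d(\pi_i-1)_+^2+\sum_{q=1}^d\ \min_{1/2\leq\theta\leq1}f_q(\theta).
\end{equation}
For empty lists we put $F=0$. We will show that $\La=F$.

Two pairs of identities are used repeatedly. Suppose that all entries are positive. The sequences $b_{d+1-i}$ and $s/a_i$ are nondecreasing in $i$. Hence the sum $\nu_s(t)=\sum_i(\mathbf{1}[b_{d+1-i}\leq t]-\mathbf{1}[s/a_i\leq t])$ never has terms of opposite signs, and
\begin{equation} \label{parts}
\sum_q\ell_q(s)=\int(\nu_s)_+\,d\mu=\sum_i\log_+\frac{s}{\pi_i},\qquad
\int(\nu_s)_-\,d\mu=\sum_i\log_+\frac{\pi_i}{s}.
\end{equation}
Next, differentiation in $z>0$ shows that
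\begin{equation} \label{scalar}
(1-z)_+^2=\int_0^1(4s-2)\log_+\frac sz\,ds,\qquad
(z-1)_+^2=\int_1^\infty(4s-2)\log_+\frac zs\,ds .
\end{equation}

The first lemma gives the constraints needed for the lower bound. They are inequalities of Lidskii and Thompson-Freede type (see \cite{Fulton2000}), and we prove them by the splitting technique of Li and Mathias \cite{LiMathias1999}.

\begin{lemma} \label{tail}
Let $a$ and $b$ have positive entries, let $K\in O(d)$, and let $z_1\leq\dots\leq z_d$ be the singular values of $\diag(a)K\diag(b)$. For $s>0$ and $0\leq q<d$,
\begin{equation} \label{taileq}
\sum_{l>q}\log_+\frac{s}{z_l}\geq\sum_{l>q}\ell_l(s),\qquad
\sum_l\log_+\frac{z_l}{s}\geq\sum_i\log_+\frac{\pi_i}{s}.
\end{equation}
\end{lemma}
\pd See \ref{pd_tail}.

The second lemma reads one block of a minimizer from the set $E_1$.

\begin{lemma} \label{peel}
Let $a$ and $b$ have positive entries, and let $\theta$ minimize $f_1$. If $E_1(\theta)$ is empty, then $F(a,b)\geq\sum_i(\pi_i-1)^2$. Otherwise $1/2<\theta<1$, and the connected components of $E_1(\theta)$ are intervals $[\beta_h,\theta/\alpha_h)$, $h=1,\dots,p$, where $\alpha$ and $\beta$ are sublists of $a$ and $b$. Let $\hat a$ and $\hat b$ be the remaining lists. Then:
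\begin{enumerate}
\item for some $K\in O(p)$, the singular values of $\diag(\alpha)K\diag(\beta)$ are $\theta$, repeated $p-1$ times, and $1-\theta$;
\item $F(a,b)\geq(p-1)(1-\theta)^2+\theta^2+F(\hat a,\hat b)$;
\item $p\leq1/(1-\theta)$.
\end{enumerate}
\end{lemma}
\pd See \ref{pd_peel}.

\begin{theorem} \label{main}
For all lists $a_1\geq\dots\geq a_d\geq0$ and $b_1\geq\dots\geq b_d\geq0$,
\begin{equation} \label{formula}
\La(a,b)=\sum_{i=1}^d(a_ib_{d+1-i}-1)_+^2+\sum_{q=1}^d\min_{1/2\leq\theta\leq1}\left\{\Phi(\theta)+\int_\theta^1(4s-2)\ell_q(s)\,ds\right\}.
\end{equation}
If all entries are positive, then after reordering $a$ and $b$ some minimizing matrix $\diag(a)K\diag(b)$ is block diagonal. Each of its blocks either has order one or has singular values $\theta,\dots,\theta,1-\theta$, where $\theta\in(1/2,1)$ depends on the block.
\end{theorem}
\pd See \ref{pd_main}.

As $H$ ranges over the matrices with given singular values, its left and right singular vectors are arbitrary. Extending by zeros as in Definition~\ref{defG}, we obtain the following from (\ref{mse}).

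\begin{corollary} \label{anyW}
Let $W\in\R^{m\times n}$ have singular values $w_1,\dots,w_m$. Let $a$ and $b$ be the lists $(w_i)$ and $(\ga_i)$, each extended by $n-m$ zeros. The minimum of $\Jn(W)$ over all $H$ with singular values $\ga_1,\dots,\ga_m$ is
\[
F(a,b)-(n-m)+\ep\sum_{i=1}^mw_i^2 .
\]
\end{corollary}

This covers the MMSE, $r$-MMSE, truncated SVD and ridge estimators considered in \cite{PY}.

\subsection{Interpretation of Theorem \ref{main}}
\begin{remark}[computation]
Let all entries be positive. Between consecutive products $a_ib_j$, each $\ell_q(s)$ has the form $\log(s^p/C)$ with an integer $0\leq p\leq d$. The stationary points of $f_q$ in such an interval solve $s^{p-1}(1-s)=C$, which has at most two roots in $(0,1)$. Thus (\ref{formula}) is evaluated by solving $O(d^3)$ scalar equations.
\end{remark}

\begin{remark}[multiplicative perturbations]
Let $\wH$ be square and invertible, and let $a$ consist of the numbers $1/\si_i$. Then $\La(a,\ga)$ is the least value of $\|D-I\|_F^2$ for which $\wH D$ has singular values $\ga$. For additive perturbations the corresponding value is $\sum_i(\si_i-\ga_i)^2$, by Mirsky's theorem \cite{LiMathias1999}. Theorem~\ref{main} is an exact multiplicative counterpart.
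\end{remark}

\begin{remark}[the error of diagonal models]
By (\ref{parts}) and Lemma~\ref{tail}, $z_1\leq\pi_i\leq z_d$ for all $i$. Hence $\La_1\leq d\La$. The factor $d$ is best possible. To see this, let $R>1$ and take the entries $R^{-2i}$ for $a$ and $R^{2i-1}$ for $b$, $i=1,\dots,d$. Every product $a_ib_j$ is an odd power of $R$, so $\La_1\geq d(1-1/R)^2$. On the other hand, $\pi_i=1/R$, and $\nu_s\leq1$ for $s\leq1$. So (\ref{formula}) gives $\La\leq f_1(1)=1$.
\end{remark}

\section{Performance Gain under Generic Perturbations} \label{gain}
\subsection{Objectives}
We now let $\De H$ move all singular vectors. We show that:
\begin{enumerate}
\item $G_*$ remains the least gain, up to a correction that is small when the spectral gap is large;
\item $G_*=G_0$ under the assumptions of \cite{PY};
\item each $G_p$, $p\geq1$, equals $G_*$ up to a sharp threshold on $\ga_{r+1}$, beyond which it may have the wrong sign.
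\end{enumerate}

\subsection{Results}
\begin{theorem} \label{generic}
Assume that $\si_r>\ga_{r+1}$. Let $\omega=\ga_{r+1}\max_{i>r}x_i$ and $C=\min\{r,k\}+2k\omega(\omega-1)_+$. Then
\begin{align}
G&\geq G_*-\|V_1^tN_2\|_F^2-2k\omega(\omega-1)_+\|U_1^tM_2\|_2^2 \label{gen1}\\
&\geq G_*-\frac{C\,\|\De H\|_2^2}{(\si_r-\ga_{r+1})^2}. \label{gen2}
\end{align}
Moreover, $G=G_*$ for some $H$ with singular values $\ga_1,\dots,\ga_m$ and with
\[
\|\wH-H\|_2\leq\delta_0:=\max\{|\si_1-\ga_1|,\dots,|\si_r-\ga_r|,\ \si_{r+1}+\ga_{r+1}\}.
\]
\end{theorem}
\pd See \ref{pd_generic}.

\begin{remark}
Suppose that we know the singular values and a bound $\|\De H\|_2\leq\delta$, where $\delta\geq\delta_0$. A positive gain is guaranteed if $G_*>C\delta^2/(\si_r-\ga_{r+1})^2$. If $G_*\leq0$, no argument from these data can guarantee it. The two conditions meet as $\si_r\to\infty$ with $\delta$, $\ep$ and the trailing values fixed.
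\end{remark}

The next proposition says when the pairing of the perturbed singular values model is extremal.

\begin{proposition} \label{aligned}
Let $d\geq2$. If $a_1b_1+a_2b_2\leq1$, then $\La(a,b)=\sum_i(a_ib_i-1)^2$. If $a_1>a_2$ and $b_1>b_2$, this condition is also necessary.
\end{proposition}
\pd See \ref{pd_aligned}.

If $\si_{r+1}\leq\sqrt{\ep}$, then $x_{r+1}\geq\dots\geq x_m$. If also $\ga_{r+1}\leq\sqrt{\ep}$, then $x_i\ga_j\leq1/2$ for $i,j>r$. Theorem~\ref{generic} and Proposition~\ref{aligned} therefore give the following.

\begin{corollary} \label{safe}
Let $\si_{r+1}\leq\sqrt{\ep}$ and $\ga_{r+1}\leq\sqrt{\ep}<\si_r$, as is the case under \cite[Def.2]{PY}. Then $G_*=G_0$, and
\begin{equation} \label{safeeq}
G\geq G_0-\|V_1^tN_2\|_F^2\geq G_0-\frac{\min\{r,k\}\,\|\De H\|_2^2}{(\si_r-\ga_{r+1})^2}.
\end{equation}
\end{corollary}

\begin{remark}
The term $\|V_1^tN_2\|_F^2$ cannot be reduced. Take $m=n=2$, $r=1$, $U=V=I_2$ and $\ga_2=0<\si_2$. For small $t>0$, let the unit vectors $N_1$ and $M_1$ have second coordinates $t$ and $t/(x_2\ga_1)$. Then (\ref{G}) gives $G=G_0-t^2$, and $\|V_1^tN_2\|_F=t$.
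\end{remark}

The last theorem shows, with $p=1$, that the bound $\ga_{r+1}\leq\sqrt{\ep}$ in Corollary~\ref{safe} cannot be raised. It also gives the exact range of each refinement $G_p$.

\begin{theorem} \label{cascade}
Let $p\geq1$ be an integer.
\begin{enumerate}
\item If $\ga_{r+1}\leq\frac{2p}{p+1}\sqrt{\ep}$, then $G_p=G_*$.
\item For every $c>\frac{2p}{p+1}$ and $r\geq1$ there are a dimension $m=n$ and singular values
\[
\sqrt{\ep}\geq\si_{r+1}>\dots>\si_m>0,\qquad c\sqrt{\ep}>\ga_{r+1}>\dots>\ga_m>0,
\]
for which $G_*<0<G_p\leq G_0$.
\end{enumerate}
\end{theorem}
\pd See \ref{pd_cascade}.

\begin{remark}
The leading singular values play no part in point 2. Take $\si_i=\ga_i$ for $i\leq r$. The loss $G=G_*<0$ is then attained with $\|\De H\|_2\leq(1+c)\sqrt{\ep}$, however large and far apart the leading values are. The examples can thus meet every requirement of \cite[Def.2]{PY}, at arbitrarily high signal-to-noise ratio, except that $\ga_{r+1}\leq\sqrt{\ep}$ is replaced by $\ga_{r+1}<c\sqrt{\ep}$.
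\end{remark}

\section{Numerical Example} \label{num}
\subsection{A Model Below the First Threshold}
The example in \cite[Sec.6]{PY} has $m=n=4$ and $r=3$. The values reported there are $\si_3\approx0.934$, $\si_4\approx\sqrt{\ep}\approx0.022$, $\ga_4\approx0.003$, $\|\De H\|_2=0.034$ and $G_0\approx0.115$. The correction in (\ref{safeeq}) is about $0.0013$. Hence $G>0.11$ for every pair of matrices with these singular values and this perturbation norm. For the particular singular vectors drawn in \cite{PY}, the reported MSEs give $G\approx0.269$.

\subsection{A Model Above the First Threshold}
Let $m=n=3$, $r=1$ and $\ep=1$, with
\[
(\si_1,\si_2,\si_3)=(100,\ 1,\ 25-\sqrt{624}),\qquad(\ga_1,\ga_2,\ga_3)=(100,\ 5,\ 0.02).
\]
Then $(x_2,x_3)=(0.5,0.02)$. In (\ref{two}) we have $S_-=0.11$ and $S_+=2.5004$, so $\La(\bar x,\bar\ga)=0.998$. Table~\ref{tab} lists the gains. Rank reduction helps under both pairings of the trailing singular values, but it loses about $0.75$ when the two modes are suitably mixed.

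\begin{table}[ht]
\centering
\caption{Gain of $r$-MMSE over MMSE for the same singular values} \label{tab}
\begin{tabular}{l|r}\toprule
Orientation of the trailing singular vectors & Gain\\\midrule
Unperturbed ($G_0$) & $1.4996$\\
Exchanged ($G_1$) & $0.0405$\\
Least favorable ($G_*$) & $-0.7516$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion} \label{concl}
For white signal and noise, we found the least MSE of a linear estimator over all array response matrices with given singular values. Under the assumptions of \cite{PY}, the perturbed singular values model is the worst case for rank reduction, up to the correction in (\ref{safeeq}). It ceases to be so as soon as the trailing singular values of $H$ may exceed $\sqrt{\ep}$. Two problems remain open: the exact worst-case gain at a finite spectral gap, and the worst case above the threshold when $\|\De H\|_2$ is known to be smaller than $\delta_0$.

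\appendix

\section{Proof of Proposition \ref{basic}} \label{pd_basic}
Let $D=\diag(a)K\diag(b)$. We have $\|DL-I_d\|_F^2=\sum_lz_l^2-2\,tr[DL]+d$, and the maximum of $tr[DL]$ over $L\in O(d)$ is $\sum_lz_l$ by Fact~\ref{prod}. This proves the first claim.

For $d=2$ put $S=z_1+z_2$. Since $z_1z_2=a_1a_2b_1b_2$,
\[
(z_1-1)^2+(z_2-1)^2=(S-1)^2+1-2a_1a_2b_1b_2 .
\]
Moreover, $S^2=\|D\|_F^2+2z_1z_2=K_{11}^2S_+^2+(1-K_{11}^2)S_-^2$. So $S$ ranges over $[S_-,S_+]$.

\section{Proof of Lemma \ref{tail}} \label{pd_tail}
Let $A=\diag(a)$, $D=AK\diag(b)$ and $P_0=DD^t$. In a spectral decomposition of $P_0$, replace $z_l^2$ by $\max\{z_l^2,s^2\}$. Let $P_1$ be the result of doing this for $l>q$, and $P_2$ the result of doing it for all $l$. Then
\[
P_0\preceq P_1\preceq P_2,\qquad\operatorname{rank}(P_2-P_1)\leq q,\qquad P_2\succeq s^2I_d .
\]
Let $n_h(t)$ be the number of eigenvalues of $A^{-1}P_hA^{-1}$ that are at most $t^2$. Since $A^{-1}P_0A^{-1}=K\diag(b)^2K^t$, we have $n_0(t)=\#\{j:b_j\leq t\}$. Fact~\ref{weyl} gives
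\[
n_1\leq n_0,\qquad n_1\leq n_2+q,\qquad n_2(t)\leq\#\{i:s/a_i\leq t\}.
\]
Hence $(\nu_s-q)_+\leq n_0-n_1$. Integrating,
\[
\sum_{l>q}\ell_l(s)\leq\int(n_0-n_1)\,d\mu=\frac12\log\frac{\det P_1}{\det P_0}=\sum_{l>q}\log_+\frac{s}{z_l}.
\]
For $q=0$ this reads $\sum_i\log_+(s/\pi_i)\leq\sum_l\log_+(s/z_l)$, by (\ref{parts}). Since $\prod_i\pi_i=\prod_lz_l$, we also have $\sum_i\log(s/\pi_i)=\sum_l\log(s/z_l)$. Subtracting gives the second inequality in (\ref{taileq}).

\section{Proof of Lemma \ref{peel}} \label{pd_peel}
Since $\ell_q\leq\ell_1$, for $\theta'>\theta$ we have $f_q(\theta')-f_q(\theta)\geq f_1(\theta')-f_1(\theta)\geq0$. So each $f_q$ has a minimizer $\theta_q\leq\theta$. We take $\theta_1=\theta$ and write $E=E_1(\theta)$.

Suppose that $E$ is empty. Then all $\pi_i\geq\theta$, by (\ref{E}). Using (\ref{parts}) and (\ref{scalar}),
\[
\sum_qf_q(\theta_q)\geq\int_\theta^1(4s-2)\sum_i\log_+\frac{s}{\pi_i}\,ds=\sum_i(1-\pi_i)_+^2,
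\]
which gives the first claim. From now on $E$ is nonempty.

\paragraph{The set $E$} By (\ref{E}), $\ell_1$ is continuous on $[1/2,1]$. For $s<1$,
\begin{equation} \label{fprime}
f_1'(s)=(4s-2)\,[\lambda(s)-\ell_1(s)].
\end{equation}
This is positive near $1$, so $\theta<1$. If $\theta=1/2$, then $\ell_1(1/2)>0=\lambda(1/2)$, and $f_1$ decreases to the right of $\theta$, which is impossible. Thus $1/2<\theta<1$, and $f_1'(\theta)=0$ gives
\begin{equation} \label{stat}
\mu(E)=\lambda(\theta).
\end{equation}
The step function $\nu_\theta$ is right-continuous and vanishes near $0$ and near $\infty$. It jumps up only at points $b_j$ and down only at points $\theta/a_i$. So the components of $E$ have the stated form. With $\xi_h=\theta/\alpha_h$, we number them so that
\begin{equation} \label{interlace}
\beta_1<\xi_1<\beta_2<\xi_2<\dots<\beta_p<\xi_p .
\end{equation}

\paragraph{Point 1} We use the classical solution of the inverse eigenvalue problem for a rank-one modification. By (\ref{interlace}), there is a real vector $v$ with
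\[
v_h^2=\frac{\prod_j(\xi_h^2-\beta_j^2)}{\prod_{j\neq h}(\xi_h^2-\xi_j^2)}>0 .
\]
Let $T=\diag(\xi)^2-vv^t$. Then
\[
\det(tI_p-T)=\prod_j(t-\xi_j^2)+\sum_hv_h^2\prod_{j\neq h}(t-\xi_j^2).
\]
This monic polynomial agrees with $\prod_j(t-\beta_j^2)$ at the $p$ points $\xi_h^2$, so the two are equal. Hence $T=K\diag(\beta)^2K^t$ for some $K\in O(p)$. For $D=\diag(\alpha)K\diag(\beta)$ we get
\[
DD^t=\theta^2I_p-\diag(\alpha)vv^t\diag(\alpha),
\]
so $p-1$ singular values of $D$ equal $\theta$. By (\ref{stat}), $|\det D|=\theta^pe^{-\mu(E)}=\theta^{p-1}(1-\theta)$. The remaining singular value is therefore $1-\theta$.

\paragraph{Point 2} Let $\nu^0$ and $\hat\nu$ be the functions (\ref{nu}) of $(\alpha,\beta)$ and $(\hat a,\hat b)$. Then $\nu_s=\nu_s^0+\hat\nu_s$, and $\nu_\theta^0$ is the indicator of $E$. Hence $\hat\nu_\theta\geq0$ on $E$, while $\hat\nu_\theta=\nu_\theta\leq0$ outside $E$. Directly from (\ref{nu}),
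\begin{equation} \label{mono}
\nu_s(t)\leq\nu_{s'}(t')\quad\text{if}\quad t\leq t'\ \text{ and }\ t/s\geq t'/s',
\end{equation}
and the same holds for $\nu^0$ and $\hat\nu$.

Let $s\leq\theta$ and $t>0$. If $[t,t\theta/s]\subset E$, this interval lies in one component of $E$, and so $\nu_s^0(t)=1$. Otherwise it contains a point $u\notin E$. Then (\ref{mono}) gives $\nu_s(t)\leq\nu_\theta(u)\leq0$ and $\hat\nu_s(t)\leq\hat\nu_\theta(u)\leq0$. In both cases,
\begin{equation} \label{below}
(\hat\nu_s)_+=(\nu_s-1)_+\qquad(s\leq\theta).
\end{equation}

Now let $s\geq\theta$. If $[t\theta/s,t]$ does not meet $E$, then $\nu_s^0(t)=0$. Otherwise it contains a point $u\in E$. Then (\ref{mono}) gives $\nu_s^0(t)\geq1$ and $\hat\nu_s(t)\geq0$. In both cases,
\begin{equation} \label{above}
(\nu_s)_+=(\hat\nu_s)_++\nu_s^0,\qquad(\nu_s)_-=(\hat\nu_s)_-\qquad(s\geq\theta).
\end{equation}

By (\ref{parts}) and (\ref{scalar}), the first sum in (\ref{F}) is $\int_1^\infty(4s-2)\int(\nu_s)_-\,d\mu\,ds$. By (\ref{above}), it is the same for $(a,b)$ and $(\hat a,\hat b)$.

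For the second sum, let $\hat\ell_q$ and $\hat f_q$ refer to $(\hat a,\hat b)$, with $\hat\ell_q=0$ and $\hat f_q=\Phi\geq0$ for $q>d-p$. By (\ref{below}), $\ell_q(s)=\hat\ell_{q-1}(s)$ for $q\geq2$ and $s\leq\theta$. By (\ref{above}) and (\ref{stat}), for $s\geq\theta$,
\[
\sum_q\ell_q(s)=\sum_q\hat\ell_q(s)+p\log\frac s\theta+\lambda(\theta).
\]
Splitting each integral in (\ref{fq}) at $\theta$, we obtain
\[
\sum_{q=1}^df_q(\theta_q)=\sum_{q=2}^d\hat f_{q-1}(\theta_q)+\Phi(\theta)+\int_\theta^1(4s-2)\left[p\log\frac s\theta+\lambda(\theta)\right]ds .
\]
By (\ref{scalar}), the integral equals $p(1-\theta)^2+2\theta(1-\theta)\lambda(\theta)$. By (\ref{Phi}), the last two terms add up to $2\theta-1+p(1-\theta)^2=(p-1)(1-\theta)^2+\theta^2$. The sum on the right is at least $\sum_{q\leq d-p}\min\hat f_q$. This proves point 2.

\paragraph{Point 3} Let $s>\theta$ and $t\in[\beta_h,s/\alpha_h)$. Then $[t\theta/s,t]$ meets $E$, so $\nu_s(t)\geq1$ by (\ref{mono}). For $s$ close to $\theta$, the $p$ intervals $[\beta_h,s/\alpha_h)$ are disjoint. Hence $\ell_1(s)\geq\lambda(\theta)+p\log(s/\theta)$.

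We have $\theta\lambda'(\theta)=1/(1-\theta)$. So if $p>1/(1-\theta)$, then (\ref{fprime}) is negative just to the right of $\theta$. This contradicts the choice of $\theta$.

\section{Proof of Theorem \ref{main}} \label{pd_main}
We assume first that all entries are positive.

\paragraph{Inequality $\La\geq F$} For $z>0$ put $\theta(z)=\max\{1/2,1-z\}$. We claim that
\begin{equation} \label{rep}
(1-z)_+^2=\Phi(\theta(z))+\int_{\theta(z)}^1(4s-2)\log_+\frac sz\,ds .
\end{equation}
For $z\geq1/2$ this is (\ref{scalar}). For $z<1/2$ and $\theta=1-z$, write $\log(s/z)=\log(s/\theta)+\lambda(\theta)$. The right side of (\ref{rep}) becomes $\Phi(\theta)+(1-\theta)^2+2\theta(1-\theta)\lambda(\theta)=\theta^2$, as claimed.

Let $K$ and $z_1\leq\dots\leq z_d$ be as in Lemma~\ref{tail}. The numbers $\theta(z_l)$ are nonincreasing in $l$. So for each $s$, the set $\{l:\theta(z_l)<s\}$ is empty or has the form $\{q+1,\dots,d\}$. Summing (\ref{rep}) and applying the first inequality in (\ref{taileq}) for each $s$, we get
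\begin{align*}
\sum_l(1-z_l)_+^2&=\sum_l\Phi(\theta(z_l))+\int_{1/2}^1(4s-2)\sum_{l:\,\theta(z_l)<s}\log_+\frac{s}{z_l}\,ds\\
&\geq\sum_lf_l(\theta(z_l)).
\end{align*}
The second inequality in (\ref{taileq}), together with (\ref{scalar}), gives $\sum_l(z_l-1)_+^2\geq\sum_i(\pi_i-1)_+^2$. Therefore
\begin{equation} \label{lower}
\sum_l(z_l-1)^2\geq\sum_i(\pi_i-1)_+^2+\sum_lf_l(\theta(z_l))\geq F(a,b).
\end{equation}
By Proposition~\ref{basic}, $\La\geq F$.

\paragraph{Inequality $\La\leq F$} By induction on $d$, we construct a block diagonal matrix of the stated form with $\sum_l(z_l-1)^2\leq F(a,b)$. Apply Lemma~\ref{peel}. If $E_1(\theta)$ is empty, take the diagonal matrix with entries $\pi_i$. Otherwise, take the direct sum of the block from point 1 and the matrix constructed for $(\hat a,\hat b)$. The block contributes $(p-1)(1-\theta)^2+\theta^2$, so point 2 gives the required bound.

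\paragraph{Zero entries} Replace all zero entries by $\tau$ and let $\tau$ decrease to $0$. Both $\La$ and the first sum in (\ref{F}) are continuous. The sets (\ref{E}) increase to their values at $\tau=0$, so the continuous functions $f_q^\tau$ increase pointwise to $f_q$. Let $\varphi$ be the limit of their minima. The sets $\{f_q^\tau\leq\varphi\}$ are nonempty, compact and nested, so they have a common point. Hence $f_q$ attains its minimum, the minimum equals $\varphi$, and (\ref{formula}) passes to the limit.

\section{Proof of Theorem \ref{generic}} \label{pd_generic}
Let $Y=X_2U_2^tM_2\Ga_2\in\R^{k\times k}$, with singular values $z_l$. Right multiplication by $N_2$ does not increase the Frobenius norm, and $HN_2=M_2\Ga_2$. Also, $\|V_2^tN_2\|_2\leq1$ and $\|V_2^tN_2\|_F^2=k-\|V_1^tN_2\|_F^2$. So Fact~\ref{prod} gives
\begin{equation} \label{restrict}
\|X_2U_2^tH-V_2^t\|_F^2\geq\|Y-V_2^tN_2\|_F^2\geq\sum_{l=1}^k(z_l-1)^2-\|V_1^tN_2\|_F^2 .
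\end{equation}

Put $\eta=\|U_1^tM_2\|_2$. The square matrix $U_2^tM_2$ has singular values in $[\sqrt{1-\eta^2},1]$. By Fact~\ref{prod}, a singular value decomposition of $U_2^tM_2\Ga_2$ can be written as $K\Ga_2QL$. Here $K\in O(n-r)$, $L\in O(k)$, and $Q$ is diagonal with entries in $[\sqrt{1-\eta^2},1]$.

Let $\tilde z_l$ be the singular values of $X_2K\Ga_2$, in the same order as the $z_l$. Since $Y=X_2K\Ga_2QL$, we have $(1-\eta^2)\tilde z_l\leq z_l\leq\tilde z_l\leq\omega$. Hence
\[
(\tilde z_l-1)^2-(z_l-1)^2=(\tilde z_l-z_l)(\tilde z_l+z_l-2)\leq2\eta^2\omega(\omega-1)_+ .
\]
By Proposition~\ref{basic}, $\sum_{l=1}^k(\tilde z_l-1)^2\geq\La(\bar x,\bar\ga)-(n-m)$. Inserting these bounds into (\ref{restrict}) and (\ref{G}) proves (\ref{gen1}).

For (\ref{gen2}) we use Wedin's argument \cite{Wedin1972}. One has
\begin{align*}
U_1^t\De HN_2&=\diag(\si_1,\dots,\si_r)V_1^tN_2-U_1^tM_2\Ga_2,\\
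V_1^t\De H^tM_2&=\diag(\si_1,\dots,\si_r)U_1^tM_2-V_1^tN_2\Ga_2^t .
\end{align*}
Thus $\rho=\max\{\|V_1^tN_2\|_2,\|U_1^tM_2\|_2\}$ satisfies $\si_r\rho\leq\|\De H\|_2+\ga_{r+1}\rho$. Since $\|V_1^tN_2\|_F^2\leq\min\{r,k\}\rho^2$, (\ref{gen2}) follows.

Finally, $G_*$ is attained in the family (\ref{family}). For every member of this family, $U^t(\wH-H)V$ is block diagonal. Its two blocks have norms at most $\max_{i\leq r}|\si_i-\ga_i|$ and $\si_{r+1}+\ga_{r+1}$.

\section{Proof of Proposition \ref{aligned}} \label{pd_aligned}
Let $a_1b_1+a_2b_2\leq1$. By continuity we may assume that all entries are positive. Let $\zeta_1\geq\dots\geq\zeta_d$ be the singular values of $\diag(a)K\diag(b)$, and put $S_q=\sum_{l\leq q}\log(a_lb_l/\zeta_l)$. By Fact~\ref{horn}, $S_q\geq0$, $S_d=0$ and $\zeta_1+\zeta_2\leq1$.

For $0\leq\tau\leq1$ let $u_l=\zeta_l^{1-\tau}(a_lb_l)^\tau$. These numbers are nonincreasing in $l$, and $u_1+u_2\leq1$ by the arithmetic-geometric mean inequality. Summation by parts gives
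\begin{align*}
\frac{d}{d\tau}\sum_l(u_l-1)^2&=2\sum_lu_l(u_l-1)\log\frac{a_lb_l}{\zeta_l}\\
&=2\sum_{q<d}(u_q-u_{q+1})(u_q+u_{q+1}-1)S_q\leq0 .
\end{align*}
Hence $\sum_l(\zeta_l-1)^2\geq\sum_l(a_lb_l-1)^2$, with equality for $K=I_d$.

Conversely, let $a_1>a_2$, $b_1>b_2$ and $a_1b_1+a_2b_2>1$. Apply (\ref{two}) to the first two entries. We have $S_-<S_+$ and $S_+>1$, so the minimum is not attained at $S_+$. A rotation of the first two coordinates therefore gives a value below $\sum_l(a_lb_l-1)^2$.

\section{Proof of Theorem \ref{cascade}} \label{pd_cascade}
\paragraph{Point 1} Since $x_i\leq1/(2\sqrt{\ep})$, it suffices to prove that $\La_p(a,b)=\La(a,b)$ whenever $a_1b_1\leq p/(p+1)$. By continuity we may assume that all entries are positive.

Consider a block of order $p'\geq2$ in the construction of \ref{pd_main}. By (\ref{interlace}), its parameter satisfies $\theta<\alpha_1\beta_2\leq a_1b_1\leq p/(p+1)$. Point 3 of Lemma~\ref{peel} gives $p'\leq1/(1-\theta)<p+1$. So the minimizer has only blocks of order at most $p$.

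\medskip
The proof of point 2 has four parts.

\paragraph{Construction of $p+1$ modes} Let $d=p+1$, and fix $\theta$ with $1-1/d<\theta<\min\{c/2,1\}$. For $\tau>0$ put
\[
\xi_h=\exp(4^h\tau)\quad(1\leq h\leq d),\qquad\beta_h=\exp(4^h\tau/2)\quad(2\leq h\leq d).
\]
Define $\beta_1$ by $\prod_h(\xi_h/\beta_h)=\theta/(1-\theta)$, and set $\alpha_h=\theta/\xi_h$. Let $a$ and $b$ be the sorted lists of the $\alpha_h$ and the $\beta_h$.

As $\tau\to0$, we have $\beta_1\to(1-\theta)/\theta<1$, while the other $\beta_h$ and all $\xi_h$ tend to $1$. Hence $\alpha_1\beta_1\to1-\theta$ and $a_1b_1\to\theta$. Also, $\sum_h(\alpha_h\beta_h-1)^2\to\theta^2+p(1-\theta)^2<\theta$, because $p(1-\theta)<\theta$. We fix $\tau$ so small that
\begin{equation} \label{small}
\prod_h\beta_h<1,\qquad\alpha_1\beta_1<\frac1d,\qquad a_1b_1<\min\{c/2,1\},\qquad\La_1(a,b)<1 .
\end{equation}
Then $\beta_1<\xi_1<\dots<\beta_d<\xi_d$, and so $\ell_1(\theta)=\lambda(\theta)$.

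\paragraph{Every minimizer has the singular value $1-\theta$} The set $E_1(s)$ is a union of $d$ intervals with fixed left endpoints. So $\ell_1(s)-d\log s$ is nonincreasing. The function $\lambda(s)-d\log s$ is strictly increasing on $[1-1/d,1)$. Hence $\lambda-\ell_1$ is strictly increasing there, and it vanishes at $\theta$. For $1/2\leq s\leq1-1/d$, (\ref{small}) gives
\[
\ell_1(s)\geq\log\frac{s}{\alpha_1\beta_1}>\log(ds)\geq\lambda(s).
\]
By (\ref{fprime}), $\theta$ is the only minimizer of $f_1$. A minimizing $K$ gives equality throughout (\ref{lower}). It therefore has $\theta(z_1)=\theta$, that is, $z_1=1-\theta$.

\paragraph{Inequality $\La_p(a,b)>\La(a,b)$} Suppose that equality holds. Apply Theorem~\ref{main} to each group of an optimal partition. This gives a block diagonal minimizer for $(a,b)$ whose blocks have order at most $p$ and have the form stated in that theorem.

One of these blocks, of order $p'\leq p$, has the singular value $1-\theta<1/2$. Its other singular values, if any, must then equal $\theta$. Taking its determinant, we find index sets $I$ and $J$ of size $p'$ with
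\[
\prod_{i\in I}\alpha_i\prod_{j\in J}\beta_j=\theta^{p'-1}(1-\theta).
\]
The product over all indices is $\theta^{d-1}(1-\theta)$. Dividing, we get $\prod_{j\notin J}\beta_j=\prod_{i\notin I}\xi_i$, where both products are nonempty.

If $1\notin J$, the left side is below $1$ by (\ref{small}), while the right side is above $1$. If $1\in J$, taking logarithms equates a sum of distinct odd powers of $2$ with a sum of distinct even powers of $2$. Both cases are impossible. Thus $\chi=\La_p(a,b)-\La(a,b)>0$.

\paragraph{Reversal of the sign} Multiply $a$ and divide $b$ by the same constant so that $a_1=1/(2\sqrt{\ep})$. This changes neither $\La$ nor $\La_p$. By (\ref{small}), $b_1<c\sqrt{\ep}$ and
\[
g:=\La_p(a,b)-d+\ep\sum_ia_i^2<1-\frac{3d}{4}<0 .
\]
For a sufficiently large integer $e$, there are $e$ distinct numbers in $(0,a_d)$ whose squares add up to $(\chi/2-g)/\ep$. Append them to $a$, and append $e$ zeros to $b$. Call the new lists $a^+$ and $b^+$. Clearly $\La(a^+,b^+)\leq\La(a,b)+e$. We claim that
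\begin{equation} \label{append}
\La_p(a^+,b^+)\geq\La_p(a,b)+e .
\end{equation}

Take a partition of $(a^+,b^+)$ into groups of size at most $p$, with an orthogonal matrix for each group. The zero entries of $b^+$ produce $e$ zero singular values, which contribute $e$ in total. Suppose that a group contains $j$ nonzero entries $b'$ of $b^+$. Its other singular values are those of $AK_1\diag(b')$, where $A$ is its diagonal factor from $a^+$ and $K_1$ has $j$ orthonormal columns. By a singular value decomposition of $AK_1$, they are also those of $\diag(a')K'\diag(b')$ for some $K'\in O(j)$. Here $a'$ is bounded entrywise by the $j$ largest entries of $A$.

Over all groups, these largest entries are $d$ different entries of $a^+$. As $a$ consists of the $d$ largest entries of $a^+$, we can enlarge the entries of all the lists $a'$, one to one, to the entries of $a$. By Fact~\ref{prod} no singular value decreases, and all remain at most $a_1b_1<1$. So the sum of squared deviations from $1$ does not increase. The new sum is at least $\La_p(a,b)$, which proves (\ref{append}).

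Now let $m=n=r+d+e$. Choose $\si_{r+1},\dots,\si_m\in(0,\sqrt{\ep}]$ so that $(x_i)_{i>r}=a^+$, and let $(\ga_i)_{i>r}=b^+$. Then $G_p\geq\chi/2$ and $G_*\leq-\chi/2$. By continuity, $G_*<0<G_p$ still holds after the zeros in $b^+$ are replaced by small distinct positive numbers.

\section{Known Results Used} \label{kru}
We write $\zeta_1(D)\geq\zeta_2(D)\geq\dots$ for the singular values of a real matrix $D$.

\begin{fact}[{\cite[Sec.4.3]{Horn1985}}] \label{weyl}
Let $S\preceq T$ be symmetric matrices, and let $n_S(t)$ and $n_T(t)$ count their eigenvalues that are at most $t$. Then
\[
n_T(t)\leq n_S(t)\leq n_T(t)+\operatorname{rank}(T-S).
\]
\end{fact}

\begin{fact}[{\cite[Ch.3]{Horn1991}}] \label{prod}
One has $\zeta_l(CD)\leq\|C\|_2\,\zeta_l(D)$. If $C$ is square with least singular value $\zeta_{\min}(C)$, then also $\zeta_l(CD)\geq\zeta_{\min}(C)\,\zeta_l(D)$. The same bounds hold for $DC$. If $D$ is square and $\|C\|_2\leq1$, then $tr[DC]\leq\sum_l\zeta_l(D)$, with equality for some orthogonal $C$.
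\end{fact}

\begin{fact}[{Horn's inequalities \cite[Sec.3.3]{Horn1991}}] \label{horn}
For $A,B\in\R^{d\times d}$ and $1\leq q\leq d$,
\[
\prod_{l\leq q}\zeta_l(AB)\leq\prod_{l\leq q}\zeta_l(A)\zeta_l(B),\qquad
\sum_{l\leq q}\zeta_l(AB)\leq\sum_{l\leq q}\zeta_l(A)\zeta_l(B).
\]
The first inequality is an equality for $q=d$.
\end{fact}

\end{document}
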